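# Logistic regression with fewer samples than dimensions: an extrapolation approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well $n$ samples in dimension $d$ determine a coefficient, or the risk, of the best logistic predictor. The predictors are subgaussian, the labels are arbitrary, and nothing is sparse. For all $d\ge n/\log n$, we show that the minimax error is $\exp\{-\Theta(\sqrt{\log n/\log(1+d/n)})\}$. Thus $d^{1-\Theta(1/\log^2(1/\varepsilon))}$ samples are necessary and sufficient for a fixed accuracy $\varepsilon$. The estimator debiases the Taylor coefficients of a smoothed regularization path and extrapolates to the end of the path. It also estimates the optimal risk of any convex Lipschitz loss from sublinearly many samples.

## 1. Introduction

Learning a good linear predictor in $d$ dimensions takes on the order of $d$ samples. Often we need only one number: the coefficient of a treatment, or the loss of the best predictor. Such a number may be estimable from much less data. The obstacle is bias, since a fitted model with constant error in $\ell_2$ can be systematically wrong about every number of interest.

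Maximum likelihood in growing dimension was studied by Portnoy (1988), who showed that root-$n$ inference can fail once $d^2$ is comparable to $n$. Lin et al. (2024) showed that the jackknife extends the range to roughly $d\ll n^{2/3}$ for general estimating equations. Corrections of higher order (Koltchinskii and Zhilova, 2021) go further. Chang and Kuchibhotla (2026) use them to reach $d\log^2n\ll n$ for misspecified least squares. These results require $d=o(n)$.

Results for $d\gtrsim n$ rest on a model. The debiased estimators of van de Geer et al. (2014) need sparsity. Sur and Candès (2019) correct the logistic maximum likelihood estimator when the model is true and the predictors are Gaussian. Chen, Liu and Mukherjee (2024) give moment estimators for well-specified generalized linear models whose predictors are Gaussian or are linear images of independent coordinates.

The closest work is by Kong and Valiant (2018). They estimate the optimal risk in a linear model with unknown, well-conditioned covariance from about $d^{1-1/\log(1/\varepsilon)}$ samples. Their extension to classification assumes Gaussian predictors and a true logistic model. Without such assumptions it was, to our knowledge, open whether a logistic coefficient or the optimal logistic risk can be estimated consistently even when $d=n/100$.

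We answer this question and find the rate. Let
$$\Lambda:=\Big(\frac{\log n}{\log(1+d/n)}\Big)^{1/2}.$$
For both targets and all $d\ge n/\log n$, the minimax error lies between $ce^{-C\Lambda}$ and $Ce^{-c\Lambda}$ (Theorems 3.6 and 4.4). Hence consistent estimation is possible exactly when $d\le n^{1+o(1)}$. When $d$ is proportional to $n$, the error is $e^{-\Theta(\sqrt{\log n})}$, so no estimator has a polynomial rate.

## 2. Background on risk minimization and smoothing

We observe $n$ independent copies of $(x,y)$, where $x\in\mathbb R^d$. For a known loss $\ell$ and a known $\lambda\in[0,K]$, let
$$R(\theta):=\mathbb E\,\ell(x^T\theta,y)+\tfrac\lambda2\|\theta\|^2 .$$
Primes denote derivatives of $\ell$ in its first argument. For a constant $K\ge1$, we assume:

- **(A1)** $\mathbb E\exp\{(v^Tx)^2/K^2\}\le2$ for every unit vector $v$.
- **(A2)** $\ell(\cdot,y)$ is convex and $K$-Lipschitz, $|\ell(0,y)|\le K$, and $\ell''(a,y)=\int e^{i\omega a}g(\omega,y)\,d\omega$ with $|g(\omega,y)|\le Ke^{-|\omega|/K}$.
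- **(A3)** $R$ has a minimizer $\theta^*$ with $\|\theta^*\|\le K$. Either $\lambda\ge1/K$, or both $\mathbb E xx^T\succeq I/K$ and $\ell''(a,y)\ge e^{-K|a|}/K$.

The logistic loss $\log(1+e^{-ya})$, $y=\pm1$, has $g(\omega)=\omega/(2\sinh\pi\omega)$ and meets the conditions on $\ell$ with $K=4$. Our targets are $R(\theta^*)$ and $w^T\theta^*$, where $w$ is a given unit vector.

The constants $c,C>0$ depend only on $K$ and may change from line to line. We assume throughout that $n\ge n_0(K)$. For complex vectors, $\|\cdot\|$ is the Hermitian norm and $u^Tv$ is bilinear.

We use two standard facts.

- **Chaining** (Vershynin, 2018, Theorem 8.1.6). Suppose a process indexed by a subset of a ball of radius $r$ in $\mathbb R^k$ satisfies $\|X_p-X_{p'}\|_{\psi_2}\le A\|p-p'\|$. Then $\sup|X_p-X_{p'}|\le CAr(\sqrt k+z)$ with probability at least $1-2e^{-z^2}$.
- **Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $P$ of degree at most $k$ in a standard Gaussian variable satisfies $\|P\|_4\le3^{k/2}\|P\|_2$. By Hölder's inequality, $\|P\|_2\le3^k\|P\|_1$.

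For $\tau\ge0$, let $\ell_\tau(a,y):=\mathbb E\,\ell(a+\sqrt{2\tau}Z,y)$, where $Z\sim N(0,1)$. Let $R_\tau$ be $R$ with $\ell_\tau$ in place of $\ell$. Let the pilot estimator $\theta_0$ minimize the empirical version of $R$ over $\|\theta\|\le K$, using the first half of the sample. Put
$$\delta:=\min\{1,\sqrt{d/n}\}.$$

**Lemma 2.1.** *Under (A1)–(A3):*

1. *$\ell\le\ell_\tau\le\ell+C\tau$.*
2. *For each $M$ there is $c(M,K)>0$ such that $\nabla^2R_\tau(\theta)\succeq c(M,K)I$ whenever $\|\theta\|\le M$ and $0\le\tau\le1$.*
3. *The event $\mathcal E:=\{\|\theta_0-\theta^*\|\le C\delta\}$ has probability at least $1-2e^{-d}$.*

All lemmas are proved in the appendix.

We will need complex values of $\theta$ and $\tau$. To allow them, we discard frequencies above a cutoff $\Omega\ge1$:
$$\tilde\ell(\tau,a,y):=\ell(0,y)+\ell'(0,y)a+\int_{-\Omega}^{\Omega}\frac{1+i\omega a-e^{i\omega a-\tau\omega^2}}{\omega^2}\,g(\omega,y)\,d\omega .$$
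This function is entire in $(\tau,a)$, is real for real arguments, and satisfies $\partial_\tau\tilde\ell=\partial_a^2\tilde\ell$.

**Lemma 2.2.** *Under (A1) and (A2):*

1. *For real $a$, $\tau\ge0$ and $j=1,2$, we have $|\partial_a^j(\tilde\ell-\ell_\tau)|\le Ce^{-\Omega/K}$.*
2. *If $\tau\in\mathbb C$ and $\theta\in\mathbb C^d$ satisfy $K^2\|\operatorname{Im}\theta\|^2-\operatorname{Re}\tau\le1/(2K\Omega)$, then $\|\partial_a^j\tilde\ell(\tau,x^T\theta,y)\|_{L^4}\le C$ for $j=2,3,4$.*

Part 2 says that smoothing by $\tau$ lets $\theta$ move a distance of order $\sqrt\tau$ into the complex domain.

## 3. Extrapolating the regularization path

We approximate the target by a polynomial in the distribution of the data, and estimate that polynomial without bias. This plan goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). For least squares, Kong and Valiant obtain the polynomial by approximating $1/z$ on the spectrum of the covariance. In our problem $\theta^*$ solves a nonlinear equation in $d$ unknowns, and the main task is to find a polynomial whose error does not depend on $d$.

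We condition on $\theta_0$ and assume $\mathcal E$. Write $\theta_u:=\theta_0+\delta u$ and $u^*:=(\theta^*-\theta_0)/\delta$, so that $\|u^*\|\le C$. Define
$$q(t,u):=\delta^{-2}\Big[\tilde\ell(\delta^2t,x^T\theta_u,y)-\tilde\ell(\delta^2t,x^T\theta_0,y)+\tfrac\lambda2(\theta_u^T\theta_u-\theta_0^T\theta_0)\Big],\qquad Q:=\mathbb E q .$$
With $\nabla$ denoting the gradient in $u$, consider the path $u(t)$ defined by
$$G(t,u):=tu+(1-t)\nabla Q(t,u)=0.\tag{3.1}$$
It starts at $u(1)=0$ and ends near $u^*$ at $t=0$. The parameter $t$ controls both the penalty and the smoothing. Adding noise and extrapolating it away is the idea behind the SIMEX method of Cook and Stefanski (1994). Here smoothing widens the region on which the path is analytic.

Let
$$\eta:=\min\Big\{1,\frac1{2K\delta^2\Omega}\Big\},\qquad \nu:=\frac{e^{-\Omega/K}}{\delta},\qquad \mathcal D:=\{(t,u):K^2\|\operatorname{Im}u\|^2\le\operatorname{Re}t+\eta\}.$$
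The set $\mathcal D\subset\mathbb C\times\mathbb C^d$ is convex. In the lemmas below, we assume (A1)–(A3) and $\Omega\ge\max\{C,1/\delta\}$ for a sufficiently large $C$.

**Lemma 3.1.** *The function $Q$ is entire. On $\mathcal D$, the maps $\nabla Q$ and $\nabla^2Q$ are $C$-Lipschitz in $(t,u)$, and $\|\nabla^2Q\|\le C$. On $\mathcal D\cap\{|t|,\|u\|\le M\}$,*
$$|Q|+\|\nabla Q\|+\delta\|q\|_{L^2}\le C(M,K).$$

For $t\in\mathbb C$, let $t_0$ be the nearest point of $[0,1]$.

**Lemma 3.2.** *There is a constant $c_1\in(0,1/3]$ such that (3.1) has a holomorphic solution $u(t)$ on*
$$\mathcal T:=\{t\in\mathbb C:|t-t_0|^2<c_1(\operatorname{Re}t+\eta/2)\}.$$
*It satisfies $(t,u(t))\in\mathcal D$, $\|u(t)\|\le C$, $u(1)=0$ and $\|u(0)-u^*\|\le C\nu$.*

Near $0$, the region $\mathcal T$ is the inside of a parabola whose shape does not depend on $\Omega$. A fixed map therefore carries a disc into it. We use a logarithm, as in the interpolation method of Barvinok (2016). Let $L:=5/c_1$ and
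$$s(\zeta):=-L^{-1}\log\{1-(1-e^{-L})\zeta\}.$$
Then $s(0)=0$, $s(1)=1$, and the Taylor coefficients of $s$ are nonnegative.

**Lemma 3.3.** *If $|\zeta|\le1+\eta e^{-L}/4$, then $s$ is holomorphic at $\zeta$ and $1-s(\zeta)\in\mathcal T$.*

Depending on the target, let $f(t):=w^Tu(t)$ or $f(t):=Q(t,u(t))$. Expand $f(1-s)=\sum_{j\ge1}f_js^j$. The coefficients can be computed recursively from the following form of (3.1):
$$u=s\{u-\nabla Q(1-s,u)\}.\tag{3.2}$$
The same recursion defines $f_j(h)$ for any function $h$, holomorphic near $(1,0)$, in place of $Q$.

The series $\sum_j f_j$ may diverge, so we reweight it. Fix an integer $D\ge2$ and put $m:=D-1$. Let $\pi_j\in[0,1]$ be the sum of the coefficients of $\zeta^0,\dots,\zeta^m$ in $s(\zeta)^j$, and define
$$T(h):=\sum_{j=1}^m\pi_jf_j(h).$$
Thus $T(Q)$ is the Taylor polynomial of degree $m$ of $\zeta\mapsto f(1-s(\zeta))$, evaluated at $\zeta=1$.

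Let $B:=\{(t,u):|t-1|,\|u\|\le1/(4K)\}$, and let $\|\cdot\|_B$ be the supremum norm on $B$.

**Lemma 3.4.** *$T(h)$ is a real polynomial of degree at most $D$ in the Taylor coefficients of $h$ at $(1,0)$ of order at most $D$. For every complex polynomial $h$,*
$$|T(h)|\le\{C(1+\|h\|_B)\}^D.$$

It remains to estimate $T(Q)$. From the second half of the sample, take $D$ disjoint blocks of size $\lfloor n/(2D)\rfloor$. For $S\subseteq[D]$, let $\hat Q_S$ be the average of $q$ over the blocks in $S$. We use a jackknife of high order (Schucany, Gray and Owen, 1971):
$$\hat T:=\frac1{D!}\sum_{\emptyset\ne S\subseteq[D]}(-1)^{D-|S|}|S|^D\,T(\hat Q_S).\tag{3.3}$$

**Lemma 3.5.** *There is $C_*\ge2$, depending only on $K$, such that for $2\le D\le\min\{d,n/4\}$,*
$$\mathbb E\hat T=T(Q),\qquad \operatorname{Var}\hat T\le\frac{\{C_*(2+d/n)\}^D}{n\delta^2}.$$

The bound has no factor $D!$, which lets us take $D$ of order $\log n$ when $d\asymp n$. We set
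$$D:=\Big\lfloor\frac{\log n}{2\log\{C_*(2+d/n)\}}\Big\rfloor,\qquad\Omega:=\frac{\sqrt m}{\delta}.$$
We estimate $w^T\theta^*$ by $w^T\theta_0+\delta\hat T$. We estimate $R(\theta^*)$ by $\hat R(\theta_0)+\delta^2\hat T$, where $\hat R$ is the empirical version of $R$ on the second half. Both targets lie in a known interval $[-C,C]$, to which we clip the estimates. If $\Lambda$ is below a sufficiently large constant, we simply output zero.

**Theorem 3.6.** *Assume (A1)–(A3) and $d\ge n/\log n$. For either target $\psi$, the estimator $\hat\psi$ satisfies*
$$\{\mathbb E(\hat\psi-\psi)^2\}^{1/2}\le Ce^{-c\Lambda}.$$

*Proof.* The claim is trivial when $\Lambda$ is bounded, so assume that $\Lambda$ exceeds a large constant. Then $2\le D\le\min\{d,n/4\}$. Since $\delta^2\log(2+d/n)\asymp\log(1+d/n)$, we have $\Omega\asymp\Lambda$. Also $\Omega\ge1/\delta$, so the lemmas apply.

The condition $d\ge n/\log n$ gives $\delta^2\Lambda\ge1$ and $\Lambda\le\sqrt2\log n$. Hence
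$$m\eta=\min\{\delta^2\Omega^2,\ \Omega/(2K)\}\ge c\Lambda,\qquad \eta^{-1}\le C\Lambda,\qquad\nu\le Ce^{-c\Lambda}.$$
On $\mathcal E$ there are three sources of error.

1. *Frequency cutoff.* By Lemma 3.2, $|w^Tu(0)-w^Tu^*|\le C\nu$. By Lemmas 2.2(1), 3.1 and 3.2,
$$|Q(0,u(0))-\delta^{-2}\{R(\theta^*)-R(\theta_0)\}|\le C\nu.$$

2. *Extrapolation.* By Lemmas 3.1–3.3, $f(1-s(\zeta))$ is holomorphic and bounded by $C$ on $|\zeta|\le1+c\eta$. Cauchy's estimates give
$$|T(Q)-f(0)|\le C\sum_{j>m}(1+c\eta)^{-j}\le C\eta^{-1}e^{-cm\eta}\le Ce^{-c\Lambda}.$$

3. *Sampling.* By Lemma 3.5 and the choice of $D$, $\operatorname{Var}(\delta\hat T)\le n^{-1/2}$. The average $\hat R(\theta_0)$ is unbiased for $R(\theta_0)$ and has variance at most $C/n$.

Thus, given $\theta_0$, the unclipped estimator has bias at most $Ce^{-c\Lambda}$ and variance at most $Cn^{-1/2}$. The complement of $\mathcal E$ adds at most $Ce^{-d}$ to the mean squared error. Finally, $n^{-1/2}+e^{-d}\le Ce^{-c\Lambda}$. ∎

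The estimator is computable in polynomial time. Formula (3.3) has fewer than $2^D\le\sqrt n$ terms, and each requires $m$ iterations of (3.2) on truncated power series. Given the pilot and the one-dimensional integrals that define the derivatives of $\tilde\ell$ at the data, the total is $n^{3/2}d\operatorname{polylog}n$ arithmetic operations.

All coefficients can be estimated at once at the same rate.

**Corollary 3.7.** *Under the conditions of Theorem 3.6, there is an estimator $\hat\theta$ with $\mathbb E\|\hat\theta-\theta^*\|_\infty\le Ce^{-c\Lambda}$.*

*Proof.* We may assume that $\Lambda$ is large, so $d\le n^2$. Split the sample into 25 parts, which changes $\Lambda$ by at most a constant factor. Estimate every coordinate on each part and take coordinatewise medians. By the preceding proof and Chebyshev's inequality, each estimate errs by more than $Ce^{-c\Lambda}+n^{-1/8}$ with probability at most $Cn^{-1/4}$. A median does so with probability at most $Cn^{-13/4}$. A union bound and the clipping finish the proof. ∎

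## 4. A matching lower bound

Let $\ell$ be the logistic loss and $\lambda=0$. Let $\mathcal P$ be the class of distributions that satisfy (A1) with $K=4$, $\mathbb Exx^T\succeq I$ and $\|\theta^*\|\le1$. Constants in this section are absolute.

We hide, along an unknown direction, a bounded function orthogonal to all polynomials of low degree. This device is familiar from lower bounds for agnostic learning (Diakonikolas et al., 2021). Here the direction must also carry the linear signal, so the data reveal part of it. We handle this by conditioning the second moment calculation on the variables that reveal it.

Let $p:=d-1$, let $\kappa_0\le1/256$ be a sufficiently small constant, and set
$$\kappa:=\kappa_0\min\{1,n/p\},\quad b_0^2:=\frac{\kappa p}n,\quad\epsilon:=\frac{b_0}8,\quad k:=\Big\lceil\frac{16\pi^2}{b_0^2}+\frac{8\log n}{\log(1/\kappa)}\Big\rceil.$$
Note that $b_0\le\sqrt{\kappa_0}\le1/16$. Write $\sigma(a):=1/(1+e^{-a})$.

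**Lemma 4.1.** *There are jointly measurable functions $\varphi_b:\mathbb R\to[-1,1]$, $b\ge0$, with $\mathbb E[\varphi_b(Z)Z^j]=0$ for $0\le j<k$, such that for $b\in[b_0/2,2b_0]$,*
$$\epsilon\,\mathbb E[\varphi_b(Z)\,\sigma(-2b(Z+b))]\ge\gamma:=\frac{\epsilon}{48}e^{-4\pi\sqrt k/b_0}.$$

For $\mu\in\mathbb R^p\setminus\{0\}$, write $b=\|\mu\|$ and $e_\mu=\mu/b$. Draw $V\sim N(\mu,I_p)$, a sign $A$, and an independent uniform label $y$. Set $x:=y\,(A,V)$. There are two choices for the law of the sign.

- Under $P^0_\mu$, $A$ is uniform and independent of $V$.
- Under $P^1_\mu$, $\mathbb E[A\mid V]=\epsilon\,\varphi_b(e_\mu^T(V-\mu))$.

Let $r(b):=\mathbb E\log(1+e^{-2b(Z+b)})$.

**Lemma 4.2.** *If $b\in[b_0/2,2b_0]$, both distributions belong to $\mathcal P$. Under $P_\mu^0$, $\theta_1^*=0$ and $R(\theta^*)=r(b)$. Under $P^1_\mu$, $\theta_1^*\ge2\gamma$ and $R(\theta^*)\le r(b)-\gamma^2$.*

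Let $\bar P^j$ be the law of $n$ samples from $P^j_\mu$, where $\mu\sim N(0,(\kappa/n)I_p)$ is drawn once.

**Lemma 4.3.** $1+\chi^2(\bar P^1\,\|\,\bar P^0)\le e^{4/n}+2e^{-n}+6e^{-\kappa p/64}$.

**Theorem 4.4.** *If $d\ge n/\log n$, then for both $\psi=\theta^*_1$ and $\psi=R(\theta^*)$,*
$$\inf_{\hat\psi}\sup_{P\in\mathcal P}\mathbb E|\hat\psi-\psi|\ge ce^{-C\Lambda}.$$

*Proof.* We have $b_0^2\log(1/\kappa)\ge c\log(1+d/n)$ and $b_0^{-2}\le C(1+n/d)\le C(1+\Lambda)$. Therefore $\sqrt k/b_0\le C(1+\Lambda)$, and so $\gamma\ge ce^{-C\Lambda}$.

Since $\kappa p\ge cn/\log n$, Lemma 4.3 shows that the total variation distance between $\bar P^0$ and $\bar P^1$ tends to zero. The prior probability that $b\in[b_0/2,2b_0]$ tends to one. Consequently, if the target lies in two sets at distance $\Delta$ with prior probabilities at least $0.9$, every estimator has worst-case mean error at least $c\Delta$ on $\mathcal P$. Otherwise, rounding it to the nearer set would distinguish the mixtures. For $\theta_1^*$, Lemma 4.2 gives $\Delta=2\gamma$.

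For the risk, $r$ is Lipschitz on $[0,1]$, and $\operatorname{Var}b\le\kappa/n$ by the Gaussian Poincaré inequality. So $r(b)$ lies within $C_0/\sqrt n$ of a fixed number with probability at least $0.95$. If $\gamma^2\ge4C_0/\sqrt n$, Lemma 4.2 gives $\Delta=\gamma^2/2$.

In the remaining case, it suffices to prove the bound $c/\sqrt n$. Take $\mu=0$, and let $A$ be independent of $V$ with mean $1/4$ or $1/4+1/(10\sqrt n)$. Both distributions lie in $\mathcal P$, and their $n$-fold products are at total variation distance at most $1/2$. Their optimal risks are the two entropies of $A$, which differ by at least $c/\sqrt n$. ∎

**Corollary 4.5.** *Fix a sufficiently small $\varepsilon>0$, and let $d$ be large enough depending on $\varepsilon$. The number of samples needed to estimate $\theta_1^*$, or $R(\theta^*)$, with mean error $\varepsilon$ over $\mathcal P$ lies between $d^{1-C/\log^2(1/\varepsilon)}$ and $d^{1-c/\log^2(1/\varepsilon)}$.*

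*Proof.* If $n=\lceil d^{1-\alpha}\rceil$ with $\alpha\in(0,1)$, then $\Lambda^2\to(1-\alpha)/\alpha$. Apply Theorems 3.6 and 4.4, and note that the minimax error is nonincreasing in $n$. ∎

## 5. Extending to convex Lipschitz losses

The approach also covers losses that are not smooth, such as the hinge loss. No lower bound on the covariance is needed.

**Theorem 5.1.** *Assume (A1). Let $\ell(\cdot,y)$ be convex and $K$-Lipschitz, with $|\ell(0,y)|\le K$. For each $\varepsilon\in(0,1)$ there are $\alpha>0$ and $d_0$, depending only on $\varepsilon$ and $K$, such that for $d\ge d_0$,*
$$\min_{\|\theta\|\le1}\mathbb E\,\ell(x^T\theta,y)$$
*can be estimated with mean error $\varepsilon$ from $\lceil d^{1-\alpha}\rceil$ samples.*

*Proof.* It suffices to obtain error $C\varepsilon$. Replace $\ell$ by $\ell_{\varepsilon^2}$, which changes the target by at most $2K\varepsilon$. Call the new target $v$. The distributional second derivative of $\ell$ is a measure of mass at most $2K$. Hence $\ell_{\varepsilon^2}''$ has a Fourier density with $|g(\omega,y)|\le Ke^{-\varepsilon^2\omega^2}$.

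Let $v_\lambda:=\inf_\theta\{\mathbb E\,\ell_{\varepsilon^2}(x^T\theta,y)+\lambda\|\theta\|^2/2\}$. The expected loss is $K^2$-Lipschitz in $\theta$. By Lagrange duality, $v=\max_{\lambda\ge0}(v_\lambda-\lambda/2)$, and the maximum is attained at some $\lambda\le K^2$. Since $v_\lambda$ is nondecreasing in $\lambda$, restricting the maximum to $\{\varepsilon,2\varepsilon,\dots,J\varepsilon\}$, where $J=\lfloor K^2/\varepsilon\rfloor+1$, loses at most $\varepsilon/2$.

At each grid point the minimizer has norm at most $K^2/\varepsilon$. Thus (A1)–(A3) hold with a constant that depends only on $K$ and $\varepsilon$. For $n=\lceil d^{1-\alpha}\rceil$ with $\alpha$ small and $d$ large, Theorem 3.6 estimates each $v_\lambda$ with mean error $\varepsilon/J$. The largest of the estimates of $v_\lambda-\lambda/2$ then has mean error at most $2\varepsilon$ for $v$. ∎

By Theorem 4.4, no single $\alpha>0$ works for all $\varepsilon$.

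**Remark 5.2.** A standard argument shows that convexity cannot be dropped. Since $\operatorname{sign}(z)$ is not affine, the Hahn–Banach theorem gives a function $|\varphi|\le1$, orthogonal to $1$ and $Z$, with $\mathbb E[\varphi(Z)\operatorname{sign}Z]=c>0$. Let $x\sim N(0,I_d)$ and $\mathbb E[y\mid x]=\varphi(v^Tx)$ for a uniformly random unit vector $v$. The best halfspace has error at most $(1-c)/2$, against $1/2$ for random labels. With $v'$ an independent copy of $v$, the divergence from random labels satisfies
$$1+\chi^2\le\mathbb Ee^{n(v^Tv')^2}\le(1-2n/d)^{-1/2}\qquad(n<d/2).$$
So estimating the optimal zero-one risk takes at least $cd$ samples.

## 6. Summary and discussion

We found the minimax error, up to constants in the exponent, for a coefficient and for the optimal risk in misspecified logistic regression when $d\ge n/\log n$. Both can be estimated from polynomially fewer samples than dimensions, with no model for the labels. The upper and lower bounds reflect the same mechanism: the data determine the contribution of the loss at frequencies up to about $\Lambda$, and the Fourier transform of the logistic loss decays exponentially.

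For linear models with unknown covariance, Verzelen and Gassiat (2018) showed that consistent estimation of the explained variance is impossible when $d\ge n^{1+c}$. We find the same boundary for logistic regression, with a slower rate inside it. The factor $\log(1/\varepsilon)$ in the exponent of Kong and Valiant becomes $\log^2(1/\varepsilon)$.

Our constants are large, and we make no claim about practical sample sizes. We have not identified the sharp constant in the exponent, or the best dependence of $\alpha$ on $\varepsilon$ for the hinge loss.

## Appendix A. Proofs of lemmas

**Proof of Lemma 2.1.** Part 1 follows from Jensen's inequality and $0\le\ell''\le C$.

Part 2 is immediate when $\lambda\ge1/K$. Otherwise $\ell_\tau''(a,y)\ge ce^{-K|a|}$. For a unit vector $v$, Jensen's inequality under the law weighted by $(v^Tx)^2$ gives
$$\mathbb E\big[(v^Tx)^2e^{-K|x^T\theta|}\big]\ge\mathbb E(v^Tx)^2\,\exp\Big\{-\frac{K\,\mathbb E[(v^Tx)^2|x^T\theta|]}{\mathbb E(v^Tx)^2}\Big\}\ge c(M,K).$$

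For part 3, let $\varrho=C'\sqrt{d/n}$. We may assume $d<n$ and $\varrho\le2K$, since $\|\theta_0-\theta^*\|\le2K$ always holds. Let $R_n$ be the empirical objective. The increments of $R_n-R$ have $\psi_2$ norm at most $C\|\theta-\theta'\|/\sqrt n$. By chaining, with probability at least $1-2e^{-d}$, this process oscillates by at most $C\varrho\sqrt{d/n}$ on the ball of radius $\varrho$ about $\theta^*$.

On the boundary of this ball, $R\ge R(\theta^*)+c\varrho^2$ by part 2. For large $C'$ we get $R_n>R_n(\theta^*)$ on the boundary, and by convexity also outside the ball. Since $R_n(\theta_0)\le R_n(\theta^*)$, the pilot lies inside. ∎

**Proof of Lemma 2.2.** Integrating the formula for $\ell''$ twice and then smoothing shows that $\ell_\tau$ equals $\tilde\ell$ with $\Omega=\infty$. Part 1 follows from $\int_{|\omega|>\Omega}|g|\le Ce^{-\Omega/K}$.

For real $v\neq0$, we have $4|v^Tx|\le(v^Tx)^2/(K\|v\|)^2+4K^2\|v\|^2$. By (A1), $\|e^{|v^Tx|}\|_{L^4}\le2e^{K^2\|v\|^2}$. Minkowski's inequality now bounds the norm in part 2 by
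$$2K\int_{-\Omega}^\Omega|\omega|^{j-2}\exp\big\{-|\omega|/K+\omega^2(K^2\|\operatorname{Im}\theta\|^2-\operatorname{Re}\tau)\big\}\,d\omega .$$
The exponent is at most $-|\omega|/(2K)$. ∎

**Proof of Lemma 3.1.** The function $Q$ is entire because $x$ has all exponential moments. On $\mathcal D$, Lemma 2.2(2) applies at $(\delta^2t,\theta_u)$. We have
$$\nabla^2Q=\mathbb E[xx^T\partial_a^2\tilde\ell]+\lambda I,\qquad\partial_t\nabla Q=\delta\,\mathbb E[x\,\partial_a^3\tilde\ell],$$
$$\nabla^3Q=\delta\,\mathbb E[x^{\otimes3}\partial_a^3\tilde\ell],\qquad\partial_t\nabla^2Q=\delta^2\,\mathbb E[xx^T\partial_a^4\tilde\ell].$$
By Hölder's inequality and (A1), all four have operator norm at most $C$. Convexity of $\mathcal D$ gives the Lipschitz bounds.

Since $\nabla R(\theta^*)=0$, Lemma 2.2(1) gives $\|\nabla Q(0,u^*)\|\le C\nu\le C$. This bounds $\nabla Q$ on bounded subsets of $\mathcal D$. The bound on $Q$ follows because $Q(t,0)=0$, and $(t,0)\in\mathcal D$ whenever $(t,u)\in\mathcal D$.

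Finally, let $\phi(t,u):=\partial_a\tilde\ell(\delta^2t,x^T\theta_u,y)$, so that $|\phi(0,0)|\le C$. Its derivative along the segment from $(0,0)$ to $(t,u)$ is $\delta^2t\,\partial_a^3\tilde\ell+\delta(x^Tu)\,\partial_a^2\tilde\ell$, which is bounded in $L^3$. So $\|\phi\|_{L^3}\le C(M,K)$. Apply Hölder's inequality to
$$q(t,u)=\delta^{-1}\int_0^1(x^Tu)\,\phi(t,zu)\,dz+\lambda(\delta^{-1}\theta_0^Tu+u^Tu/2).\qquad∎$$

**Proof of Lemma 3.2.** For $t_0\in[0,1]$, let $u_0=u_0(t_0)\in\mathbb R^d$ be the unique minimizer of
$$t_0\|u\|^2/2+(1-t_0)\delta^{-2}R_{\delta^2t_0}(\theta_u).$$
Then $u_0(0)=u^*$. Comparing with $u^*$ and using Lemma 2.1(1) gives $t_0\|u_0\|^2/2\le t_0\|u^*\|^2/2+Ct_0$. Hence $\|u_0\|\le C$. Boundedness and uniqueness imply that $u_0$ is continuous in $t_0$.

Let $J:=\partial_uG(t_0,u_0)$, which is a real symmetric matrix. By Lemmas 2.1(2) and 2.2(1), $J\succeq cI$ and $\|G(t_0,u_0)\|\le C\nu$.

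Fix $t\in\mathcal T$. Since $\operatorname{Re}t+\eta/2\le2+|t-t_0|$ and $c_1\le1/3$, we have $|t-t_0|^2<3c_1$. Consider the map $N(u):=u-J^{-1}G(t,u)$. By Lemma 3.1, for a suitable constant $C_1$,
$$\|N(u_0)-u_0\|\le\varrho/2,\qquad\text{where }\varrho:=C_1(|t-t_0|+\nu).$$
Recall that $\nu\le\Omega e^{-\Omega/K}$ and $\eta\ge1/(2K\Omega)$. Taking $c_1$ small and then $\Omega$ large, we obtain
$$K^2\varrho^2\le2K^2C_1^2\{c_1(\operatorname{Re}t+\eta/2)+\nu^2\}\le\operatorname{Re}t+\eta .$$
Thus $(t,u)\in\mathcal D$ throughout the complex ball $\|u-u_0\|\le\varrho$. On this ball, Lemma 3.1 gives $\|\partial_uN\|\le C(|t-t_0|+\varrho)\le1/2$, again for small $c_1$ and large $\Omega$. So $N$ is a contraction of the ball into itself. Let $u(t)$ be its fixed point.

The iterates of $N$ from $u_0$ are continuous in $t$ and converge uniformly, so $u(t)$ is continuous. Moreover, $G$ is entire and $\partial_uG(t,u(t))$ is invertible. The holomorphic implicit function theorem then shows that $u(t)$ is holomorphic. Finally, $G(1,u)=u$ gives $u(1)=0$, and $\varrho=C_1\nu$ at $t=0$. ∎

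**Proof of Lemma 3.3.** Let $W:=e^L-(e^L-1)\zeta$, so that $t:=1-s(\zeta)=L^{-1}\log W$. We have $\operatorname{Re}W\ge1-\eta/4>0$ and $|W|\le2e^L$. With $\phi:=\arg W=L\operatorname{Im}t$,
$$L\operatorname{Re}t=\log\operatorname{Re}W-\log\cos\phi\ge-\eta/2+\phi^2/2 .$$
Therefore
$$(\operatorname{Im}t)^2\le\frac2L\Big(\operatorname{Re}t+\frac\eta{2L}\Big),\qquad|\operatorname{Im}t|\le\frac\pi{2L},\qquad-\frac\eta{2L}\le\operatorname{Re}t\le1+\frac{\log2}L .$$
If $0\le\operatorname{Re}t\le1$, then $|t-t_0|=|\operatorname{Im}t|$. If $\operatorname{Re}t<0$, then $|t-t_0|^2\le2\eta/L^2$ and $\operatorname{Re}t+\eta/2\ge\eta/4$. If $\operatorname{Re}t>1$, then $|t-t_0|^2\le4/L^2$. In each case $|t-t_0|^2\le(4/L)(\operatorname{Re}t+\eta/2)$, and $4/L<c_1$. ∎

**Proof of Lemma 3.4.** Write $u=\sum_{j\ge1}u_js^j$ in (3.2), with $h$ in place of $Q$. Then $u_j$ is the coefficient of $s^{j-1}$ in $u-\nabla h(1-s,u)$. By induction, it is a polynomial of degree at most $j$ in the Taylor coefficients of $h$ of order at most $j$. For either choice of $f$, the coefficient $f_j$ has degree at most $j+1\le D$ in these variables.

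Let $M:=1+\|h\|_B$. By Cauchy's estimates, $\|\nabla h\|$ and $\|\nabla^2h\|$ are at most $CM$ when $|t-1|\le1/(4K)$ and $\|u\|\le1/(8K)$. For $|s|\le c/M$, the right side of (3.2) is therefore a contraction of the ball $\|u\|\le1/(8K)$ into itself. Its fixed point is holomorphic in $s$, and $|f|\le M$ there. Hence $|f_j(h)|\le M(CM)^j$. Sum over $j\le m$. ∎

**Proof of Lemma 3.5.** Let $W$ be the Taylor polynomial of $q$ at $(1,0)$ of total order $D$, and let $\bar W:=\mathbb EW$. Write $W-\bar W=\sum_l\xi_le_l$, a finite sum in which the $e_l$ are fixed real polynomials and the $\xi_l$ are centered and orthonormal. Put
$$F(z):=T\Big(\bar W+\sum_lz_le_l\Big).$$
By Lemma 3.4, $F$ is a polynomial of degree at most $D$, and $F(0)=T(Q)$. Let $F_k$ be its tensor of $k$-th derivatives at zero.

*Step 1: an exact variance formula.* Let $\xi^{(i)}$ be the mean of $\xi$ over block $i$, and let $n_1\ge n/(4D)$ be the block size. Formula (3.3) is the polarization identity. It gives the unique symmetric function of $\xi^{(1)},\dots,\xi^{(D)}$ that is affine in each argument and equals $F$ on the diagonal. With $(D)_k:=D!/(D-k)!$, this function is
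$$\hat T=\sum_{S\subseteq[D]}\frac{F_{|S|}[\xi^{(i)}:i\in S]}{(D)_{|S|}}.$$
The terms are orthogonal, as in Hoeffding (1948). So $\mathbb E\hat T=F(0)$. Since $(D)_k\ge(D/e)^k$,
$$\operatorname{Var}\hat T=\sum_{k=1}^D\frac{\|F_k\|_{\rm HS}^2}{k!\,(D)_k\,n_1^k}\le\sum_{k=1}^D\frac{\alpha^{2k}\|F_k\|^2_{\rm HS}}{k!},\qquad\alpha^2:=\frac{4e}n .$$

*Step 2: Gaussian replacement.* Let $\Gamma$ be a standard complex Gaussian vector. Its monomials are orthogonal, with $\mathbb E|\Gamma^\beta|^2=\beta!$ (Bargmann, 1961). Hence
$$\alpha^2\,\mathbb E\|\nabla F(\alpha\Gamma)\|^2=\sum_{k=1}^D\frac{\alpha^{2k}\|F_k\|_{\rm HS}^2}{(k-1)!}\ge\operatorname{Var}\hat T.\tag{A.1}$$

*Step 3: bounding the gradient.* Let $2B$ and $\frac32B$ denote dilations of $B$ about $(1,0)$. Since $2B\subset\mathcal D$, Lemma 3.1 gives $|Q|\le C$ and $\|q\|_{L^2}\le C/\delta$ on $2B$. By Cauchy's formula, the homogeneous parts of degree $j$ satisfy these bounds on $\frac32B$ with an extra factor $(3/4)^j$. Summing over $j$ gives $\|\bar W\|_B\le C$ and
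$$\Big(\sum_l|e_l(t,u)|^2\Big)^{1/2}=\|W(t,u)-\bar W(t,u)\|_{L^2}\le C/\delta\qquad\text{on }\tfrac32B.$$
In particular, $\|\sum_lz_le_l\|_B\le C\|z\|/\delta$. By Cauchy's estimate, $(e_l)_l$ is also $(C/\delta)$-Lipschitz from $B$ to $\ell_2$. Chaining, applied to the Gaussian process $X:=\sum_l\Gamma_le_l$, gives
$$(\mathbb E\|X\|_B^{2D})^{1/(2D)}\le C\sqrt{d+D}/\delta.$$

By Lemma 3.4 and Cauchy's estimate, the derivative of $T$ at $h$ has norm at most $\{C(2+\|h\|_B)\}^D$ with respect to $\|\cdot\|_B$. Thus
$$\|\nabla F(\alpha\Gamma)\|\le(C/\delta)\{C(1+\alpha\|X\|_B)\}^D.$$
Substitute this into (A.1) and use $\alpha^2(d+D)/\delta^2\le C\max\{1,d/n\}$. ∎

**Proof of Lemma 4.1.** Let $\omega:=4\sqrt k$, and let $H_j$ be the orthonormal Hermite polynomials. The Hermite coefficients of $e^{i\omega z}$ are $e^{-\omega^2/2}(i\omega)^j/\sqrt{j!}$. Those with $j<k$ have total squared modulus at most $2^ke^{-\omega^2/2}$. By hypercontractivity, every polynomial $P$ of degree less than $k$ satisfies
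$$|\mathbb E[e^{i\omega Z}P(Z)]|\le2^{k/2}e^{-4k}3^k\|P\|_1\le e^{-2k}\|P\|_1.$$
By the Hahn–Banach theorem, there is a function $E$ with $|E|\le e^{-2k}$ such that $e^{i\omega z}-E(z)$ is orthogonal to all these polynomials. Set
$$\varphi_b(z):=\tfrac12\operatorname{Re}\big[e^{i\omega b}\{e^{i\omega z}-E(z)\}\big].$$

Use the identities $e^{bz}\sigma(-2bz)=\frac12\operatorname{sech}(bz)$ and $\operatorname{sech}a=\frac12\int e^{iva}\operatorname{sech}(\pi v/2)\,dv$. They give
$$\mathbb E[\cos(\omega(Z+b))\,\sigma(-2b(Z+b))]=\frac{e^{-b^2/2}}4\int\operatorname{sech}(\pi v/2)\,e^{-(bv-\omega)^2/2}dv\ge\frac1{12}e^{-\pi\omega/(2b)}.$$
For the inequality, we kept only $v\in[\omega/b-1,\omega/b]$ and used $b\le1$. Now $\pi\omega/(2b)\le4\pi\sqrt k/b_0\le k$. The contribution of $E$ is at most $e^{-2k}$, which is less than half of the right side. ∎

**Proof of Lemma 4.2.** Under either law, $\mathbb E[AV]=0$, so $\mathbb Exx^T=\operatorname{diag}(1,I+\mu\mu^T)$. For a unit vector $v$, $|v^Tx|$ is stochastically bounded by $\sqrt2+|Z|$. This gives (A1) with $K=4$.

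Let $\theta^\circ:=(0,2\mu)$, so that $R(\theta^\circ)=r(b)$. The density of $V$ multiplied by $\sigma(-2\mu^TV)$ is an even function. Hence the last $p$ coordinates of $\nabla R(\theta^\circ)$ vanish. The first coordinate is $-\gamma'$, where $\gamma':=\mathbb E[A\,\sigma(-2\mu^TV)]$. Under $P_\mu^0$ we have $\gamma'=0$, so $\theta^*=\theta^\circ$.

Under $P^1_\mu$, Lemma 4.1 gives $\gamma\le\gamma'\le\epsilon$. Everywhere $\nabla^2R\preceq I/2$, and the proof of Lemma 2.1(2) gives $\nabla^2R\succeq cI$ on the unit ball. For small $\kappa_0$, it follows that $R>R(\theta^\circ)$ on the sphere of radius $1/2$ about $\theta^\circ$. So $\theta^*$ exists inside that sphere, and $\|\theta^*\|\le1$.

Let $\mathbf e_1$ be the first basis vector. Then $\theta^*-\theta^\circ=\gamma'\bar H^{-1}\mathbf e_1$ for an averaged Hessian $0\prec\bar H\preceq I/2$. Thus $\theta_1^*\ge2\gamma'$. Also, $R(\theta^*)\le R(\theta^\circ+2\gamma'\mathbf e_1)\le r(b)-\gamma'^2$. ∎

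**Proof of Lemma 4.3.** The labels are independent of the pairs $(A_i,V_i)$ and can be ignored. The vectors $V_1,\dots,V_n$ have the same joint law under both mixtures. Let $\mu$ and $\mu'$ be independent draws from the posterior given these vectors, with norms $b$ and $b'$. Averaging the squared likelihood ratio over the signs gives
$$1+\chi^2=\mathbb E\prod_{i=1}^n\big[1+\epsilon^2\varphi_b(e_\mu^T(V_i-\mu))\,\varphi_{b'}(e_{\mu'}^T(V_i-\mu'))\big].\tag{A.2}$$

*Step 1: the joint law.* The vectors $\mu,\mu',V_1,\dots,V_n$ are jointly Gaussian. Matching coordinates of $\mu$ and $\mu'$ have variance $\kappa/n$ and correlation $\kappa/(1+\kappa)$. Given $(\mu,\mu')$, we have $V_i=\bar\mu+\xi_i$, where the $\xi_i$ are centered and
$$\bar\mu=\frac{1+\kappa}{1+2\kappa}(\mu+\mu'),\qquad\operatorname{Cov}(\xi_i,\xi_j)=\Big(\mathbf 1_{i=j}-\frac{\kappa'}n\Big)I,\qquad\kappa':=\frac\kappa{1+2\kappa}.$$

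Let $\rho:=e_\mu^Te_{\mu'}$, and let $\mathcal G$ be the event that $b,b'\in[b_0/2,2b_0]$ and $|\rho|\le\sqrt\kappa$. Given $\mu$, the variable $e_\mu^T\mu'$ is normal, with mean in $[0,\kappa b]$ and variance at most $b_0^2/p$. Gaussian and chi-square tail bounds give $\Pr(\mathcal G^c)\le6e^{-\kappa p/32}$. The product in (A.2) is at most $e^{n\epsilon^2}=e^{\kappa p/64}$. So $\mathcal G^c$ contributes at most $6e^{-\kappa p/64}$.

*Step 2: removing the dependence.* Fix $(\mu,\mu')\in\mathcal G$, and project each $\xi_i$ onto the plane spanned by $\mu$ and $\mu'$. Let $Y\sim N(0,(\kappa'/n)I_2)$ lie in that plane. The density of the projections, relative to independent standard Gaussians, is
$$\frac1{1-\kappa'}\exp\Big\{-\frac{\kappa'\|\sum_j\xi_j\|^2}{2n(1-\kappa')}\Big\}=\mathbb E_Y\prod_{j=1}^ne^{iY^T\xi_j+\|Y\|^2/2}.$$
By Fubini's theorem, the conditional expectation in (A.2) equals $\mathbb E_Y\{1+\epsilon^2\Phi(Y)\}^n$, where
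$$\Phi(Y):=\mathbb E_{\xi\sim N(0,I_2)}\big[\varphi_b(e_\mu^T\xi+\beta)\,\varphi_{b'}(e_{\mu'}^T\xi+\beta')\,e^{iY^T\xi+\|Y\|^2/2}\big],$$
with $\beta:=e_\mu^T(\bar\mu-\mu)$ and $\beta':=e_{\mu'}^T(\bar\mu-\mu')$. Put $\varrho:=\kappa^{1/4}\le1/4$. On $\mathcal G$, we have $|\rho|\le\varrho^2$ and $|\beta|\le\kappa b+|\rho|b'\le\varrho/2$. The same bound holds for $|\beta'|$.

*Step 3: small $Y$.* For standard Gaussians $Z,Z'$ with correlation $\rho$, let $\Psi(a,a'):=\mathbb E[\varphi_b(Z+a)\varphi_{b'}(Z'+a')]$. This Gaussian convolution extends to an entire function, and
$$\Phi(Y)=\Psi(\beta+ie_\mu^TY,\ \beta'+ie_{\mu'}^TY).$$
Let $\hat\varphi_j$ be the Hermite coefficients of $\varphi_b$. They vanish for $j<k$ and have modulus at most one. Mehler's formula and the translation formula for Hermite polynomials give
$$\Psi(a,a')=\sum_{l\ge0}\rho^lc_l(a)c_l'(a'),\qquad c_l(a)=\sum_{j\ge l}\hat\varphi_j\binom jl^{1/2}\frac{a^{j-l}}{\sqrt{(j-l)!}},$$
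where $c'_l$ is defined in the same way from $\varphi_{b'}$. For complex $|a|\le\varrho$,
$$\sum_l\varrho^l|c_l(a)|\le\sum_{j\ge k}(2\varrho)^j\le2(2\varrho)^k.$$
The series therefore converges uniformly, and represents $\Psi$, for complex $|a|,|a'|\le\varrho$. When $\|Y\|\le\varrho/2$, we conclude that
$$|\Phi(Y)|\le4(16\kappa)^{k/2}\le4\kappa^{k/4}\le4n^{-2}.$$
These values of $Y$ contribute at most $e^{4/n}$.

*Step 4: large $Y$.* For all $Y$, $|1+\epsilon^2\Phi(Y)|\le(1+\epsilon^2)e^{\|Y\|^2/2}$. Since $\|Y\|^2$ is exponential with mean $2\kappa'/n$, the event $\|Y\|>\varrho/2$ contributes at most
$$\frac{e^{n\epsilon^2}}{1-\kappa'}\exp\Big\{-\frac{n\varrho^2}8\Big(\frac1{\kappa'}-1\Big)\Big\}\le2\exp\Big\{n\epsilon^2-\frac n{8\sqrt\kappa}\Big\}\le2e^{-n}.$$
Adding the three contributions proves the lemma. ∎
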